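# From Edges to Preferences: Recovering Many-Class Consider–Then–Choose Mixtures with Regular Sparse Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider–then–choose models explain spatio-temporal counts through latent classes, each with a sparse gate and a utility. Their behavioral interpretation depends on whether these classes can be recovered from the counts. For mixtures of smooth kernels, recovery without separation needs a sample size exponential in the number $H$ of classes. We show that **sparse gating removes this barrier**.

We work in fixed dimension, with a known entmax parameter $\alpha\in(1,2]$ and known analytic families of scores and utilities. Each gate must have a regular, connected boundary that stably determines it. If tastes are an unknown Lipschitz function of the gates, we recover the joint distribution of consideration sets and tastes from $N$ events, in polynomial time, with Wasserstein error $\mathrm{poly}(H)\,\tilde O(N^{-1/(2s+2k+3)})$. Here $s=1/(\alpha-1)$, and the integer $k$ measures how far a utility can hide at a gate's boundary. No separation or minimum class share is needed. The consideration sets of classes with non-negligible shares are recovered at rate $\tilde O(N^{-(\alpha-1)/(\alpha+1)})$, even under arbitrary smooth utilities. Both exponents are minimax optimal when gate thresholds can vary and $H\ge\lfloor s\rfloor+k+4$. With softmax gates, or with unrestricted tastes behind one gate, exponentially many events are necessary.

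## 1 INTRODUCTION

Crime records and bike-sharing logs show where and when people acted. They do not show which options people considered or how they ranked them. Yang, Kuang and Li (2026) address this with GLANCE, a mixture in which each latent class screens time–location options through an $\alpha$-entmax gate and then makes a logit choice. They interpret the fitted gates and utilities as the behavior of subgroups. Their approximation and generalization results, however, concern the event distribution alone. Very different populations may generate almost the same events.

Mixture theory suggests that this difficulty is severe. For smooth kernels, the minimax rate for an $H$-component mixing distribution is $N^{-1/(4H-2)}$ (Heinrich and Kahn, 2018). Each added class worsens the exponent.

We prove that sparse gates behave differently. An entmax gate vanishes like a power at the boundary of its consideration set. This leaves a singularity in the event density, which we call an *edge*. The position of the edge reveals the gate, and the density's expansion across it reveals the class's share and taste. Edges may cross, touch or nearly coincide. We show that they can still be read at a cost polynomial in $H$.

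Under the regularity assumptions of Section 4.1, and with $s=1/(\alpha-1)$, we establish three results.

*(i) Recovery.* If classes with similar gates have similar tastes, the whole population is recovered to accuracy $\varepsilon$ from $\mathrm{poly}(H)\,\tilde O(\varepsilon^{-(2s+2k+3)})$ events, in polynomial time. Counts on a polynomially fine grid suffice. The consideration sets of non-negligible classes are recovered faster, and without a parametric model for utilities.

*(ii) Optimality.* The exponents are sharp once thresholds can vary and $H\ge\lfloor s\rfloor+k+4$. Beyond that point, the minimax exponent does not depend on the number of classes.

*(iii) An exponential separation.* The sample complexity becomes exponential in $H$ if entmax is replaced by softmax, or if the link between gates and tastes is dropped.

## 2 RELATED WORK

**Learning Mixtures.** Heinrich and Kahn (2018) obtained the rate $N^{-1/(4H-2)}$ for smooth, strongly identifiable one-parameter kernels. Moitra and Valiant (2010) proved that Gaussian mixtures require exponential dependence on $H$. For softmax mixtures, Bing et al. (2024) obtain near-parametric rates under separation and a warm start. Their moment-based initialization deteriorates rapidly with $H$.

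Rough kernels are known to help in *location* mixtures. This is the ordinary-smooth case of deconvolution (Fan, 1991; Nguyen, 2013). The closest algorithmic result is that of Kalavasis et al. (2026). They learn translates of one known distribution with slowly decaying characteristic function, in time polynomial in the dimension, $H$ and the inverse separation. These methods divide by a common characteristic function, which is unavailable when each class has its own unknown shape and tilt.

**Choice Models.** Dardanoni et al. (2020) identify distributions of attention from aggregate shares on one menu when preferences are common or have a known distribution. For unknown tastes they use three choice occasions. Kops et al. (2026) characterize identification of type shares when the analyst knows which types can choose which alternatives. Here that pattern is unknown, and each individual is observed once.

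**Our Position.** We use the continuous entmax distributions of Martins et al. (2022). Our first stage is a form of Hough transform (Duda and Hart, 1972), and its exponent $1/(2s+1)$ is familiar from the estimation of a single cusp (Raimondo, 1998). Our lower bounds use the standard device of moment matching. The new result is the recovery of arbitrarily many unseparated components, with unknown shapes and tilts, at the optimal exponent and with polynomial dependence on their number. Unlike Kalavasis et al., we keep the dimension fixed.

## 3 BACKGROUND

### 3.1 Sparse Consider–Then–Choose Models

In GLANCE, class $h$ chooses option $m$ with probability

$$\frac{g^h_m e^{U^h_m}}{\sum_{m'}g^h_{m'}e^{U^h_{m'}}}.\tag{1}$$

The gate $g^h_m$ is the positive part of a thresholded score, raised to the power $s=1/(\alpha-1)$. We absorb the threshold into the score. Throughout, $\alpha\in(1,2]$ is known and common to all classes, so $s\ge1$.

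### 3.2 Fractional Derivatives

For $a>0$ let $I_a(t)=t_+^{a-1}/\Gamma(a)$. For $a\le0$ define $I_a=I_{a+1}'$ as a distribution. Then $I_0$ is the Dirac mass and $I_a*I_b=I_{a+b}$ (Gelfand and Shilov, 1964). For $F$ supported in a right half-line and $\nu>0$, put $D^\nu F=I_{-\nu}*F$. With $n=\lfloor\nu\rfloor+1$, every $\psi\in C_c^\infty(\mathbb R)$ satisfies

$$\langle D^\nu F,\psi\rangle=\int F\,\psi^{[\nu]},\qquad \psi^{[\nu]}(t)=(-1)^n\int_0^\infty I_{n-\nu}(u)\,\psi^{(n)}(t+u)\,du.\tag{2}$$

A windowed fractional derivative of a density can therefore be estimated by a sample mean.

## 4 RECOVERING CLASSES FROM THEIR EDGES

### 4.1 Gates, Edges and Utilities

Options are points of $\Omega=[0,1]^d$, with $d\ge2$. Gates are indexed by a compact set $\Theta\subset\mathbb R^{d_\Theta}$. Tastes $\beta$ lie in a closed ball $\mathbb B\subset\mathbb R^q$ of positive radius, centered at zero.

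The score $z_\theta(x)$ is real-analytic near $\Theta\times\Omega$. The features $\phi:\Omega\to\mathbb R^q$ are real-analytic near $\Omega$, and $1,\phi_1,\dots,\phi_q$ are linearly independent. Both $z$ and $\phi$ are known. A class of type $(\theta,\beta)$ has density

$$f_{\theta,\beta}(x)=\frac{[z_\theta(x)]_+^s\,e^{\beta^\top\phi(x)}}{Z(\theta,\beta)}.$$

Its consideration set is $\{z_\theta>0\}$, and its edge is $\mathcal E_\theta=\{x\in\Omega:z_\theta(x)=0\}$.

**Assumptions.** The following hold throughout.

- **(A1)** Each $\mathcal E_\theta$ is connected and meets the interior of $\Omega$, and $\nabla z_\theta\ne0$ on it.
- **(A2)** For some $c_*>0$ and all $\theta,\theta'\in\Theta$, we have $\max_{\mathcal E_\theta}|z_{\theta'}|\ge c_*|\theta-\theta'|$.

Assumption (A2) says that an edge determines its gate stably. Neither assumption restricts how the classes of a population are placed in $\Theta$.

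**Confounding order.** Let $k$ be the largest integer for which there are $\theta\in\Theta$ and a nonzero $u\in\operatorname{span}(1,\phi_1,\dots,\phi_q)$ such that $u/z_\theta^k$ is bounded on $\Omega\setminus\mathcal E_\theta$. It is always finite (Appendix B.1). We have $k=0$ exactly when no nonzero taste gives a constant utility along an edge.

### 4.2 Population Heterogeneity

A population is a probability measure $G=\sum_h\pi_h\delta_{(\theta_h,\beta_h)}$ with at most $H$ atoms. Its event density is $p_G=\sum_h\pi_hf_{\theta_h,\beta_h}$. We compare populations by the Wasserstein distance $W_1$ with cost $|\theta-\theta'|+|\beta-\beta'|$.

For $L\ge1$, let $\mathcal G(H,L)$ contain the populations that satisfy the *link condition*

$$|\beta_h-\beta_{h'}|\le L\,|\theta_h-\theta_{h'}|\quad\text{for all }h,h'.\tag{3}$$

If the gates are $\Delta$-separated, (3) holds for arbitrary tastes once $L\ge\operatorname{diam}(\mathbb B)/\Delta$. The condition also allows gates to be arbitrarily close.

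### 4.3 A Two-Stage Estimator

Along a line that enters a consideration set at $t=b$, the class density has an expansion

$$A_0I_{s+1}(t-b)+A_1I_{s+2}(t-b)+\cdots,\qquad A_0>0.$$

Apply $D^{s+1+j}$ and integrate against a narrow window that equals one near $b$. The terms before $A_j$ become derivatives of a Dirac mass and contribute nothing. The later terms are bounded and contribute little. What remains is $A_j$.

**Stage I: Finding Edges.** We scan candidate gates using $j=0$. Nearby edges cannot cancel, because $A_0>0$. A median over small patches of the candidate edge discards the places where other edges cross it.

**Stage II: Reading Tastes.** We cluster the detected gates and cover each cluster with a flat-topped window. This measures the sum of the cluster's coefficients without resolving its members. A median over window widths protects against classes too small to have been detected. We then fit a share and a taste to the coefficients of orders $0,\dots,k$.

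Appendix A gives the details.

## 5 THEORETICAL ANALYSIS

We ask how many events are enough for recovery, and whether fewer could suffice. Constants $c,C>0$ depend only on the model of Section 4.1 and, in Theorem 1, on the bound for the utilities. The letter $K$ denotes a number of the form $CH^C$. Events are independent, and $\delta\in(0,1)$.

### 5.1 Recovering Consideration Sets

**Theorem 1 (Consideration Sets).** *Suppose the events come from at most $H$ classes with shares $\pi_h$ and densities proportional to $[z_{\theta_h}]_+^se^{U_h}$. The $U_h$ are arbitrary unknown functions whose $C^{\lfloor s\rfloor+2}(\Omega)$ norms have a known bound. There is a $K$ with the following property. If $0<\varepsilon\le\lambda\le1$ and*

$$N\ge K\lambda^{-2}\,\varepsilon^{-(2s+1)}\log\frac{2}{\varepsilon\delta},$$

*then with probability at least $1-\delta$, Stage I returns a set $\widehat\Theta$ of at most $H$ gates such that:*

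- *every point of $\widehat\Theta$ is within $\varepsilon$ of some $\theta_h$;*
- *every $\theta_h$ with $\pi_h\ge\lambda$ is within $\varepsilon$ of $\widehat\Theta$.*

Since $2s+1=(\alpha+1)/(\alpha-1)$, the rate is $\tilde O(N^{-(\alpha-1)/(\alpha+1)})$. The proof is in Appendix B.3.

### 5.2 Recovering the Population

**Theorem 2 (Population Recovery).** *There is a $K$ with the following property. Let $G\in\mathcal G(H,L)$ and $\varepsilon\in(0,1]$. Suppose the event law is within total variation $\eta$ of $p_G$, and*

$$N\ge K\Big(\frac L\varepsilon\Big)^{2s+2k+3}\log\frac{2L}{\varepsilon\delta},\qquad \eta\le\frac1K\Big(\frac\varepsilon L\Big)^{s+k+2}.$$

*Then the two-stage estimator, given $H$, $L$ and $\varepsilon$, satisfies $W_1(\widehat G,G)\le\varepsilon$ with probability at least $1-\delta$. Given a net of $\Theta$, it uses $\mathrm{poly}(N,H,L/\varepsilon)$ arithmetic operations and evaluations of the known functions in Appendix A.1.*

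The proof is in Appendix B.4. The theorem has two immediate consequences.

**Identification.** Two finite populations, each with pairwise distinct gates, are equal if they have the same event density. Indeed, both lie in $\mathcal G(H,L)$ for some $H$ and $L$, and $\varepsilon$ is arbitrary.

**Counts on a grid.** Suppose the options are the centers of $M$ congruent cubic cells, and events follow the discrete model (1). Spread each event uniformly over its cell. The functions $[z_\theta]_+^se^{\beta^\top\phi}$ are uniformly Lipschitz, and their integrals are bounded below. The resulting law therefore has $\eta\le CM^{-1/d}$. Theorem 2 applies to the cell counts once $M\ge K(L/\varepsilon)^{d(s+k+2)}$, for a larger $K$.

### 5.3 Lower Bounds

We say that *thresholds can vary* if $k$ is attained at some $\theta_0$, and there are a unit vector $e$ and $\tau_*>0$ such that $\theta_0+\tau e\in\Theta$ and $z_{\theta_0+\tau e}=z_{\theta_0}+\tau$ for $0\le\tau\le\tau_*$.

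**Theorem 3 (Optimal Exponents).** *Suppose thresholds can vary and $H\ge\lfloor s\rfloor+k+4$.*

*(a) For every estimator there is $G\in\mathcal G(H,1)$ under which $W_1(\widehat G,G)\ge cN^{-1/(2s+2k+3)}$ with probability at least $1/4$.*

*(b) For every estimator of the set of gates there is a population, with zero utilities and all shares at least $c$, under which the Hausdorff error is at least $cN^{-1/(2s+1)}$ with probability at least $1/4$.*

**Theorem 4 (Exponential Barriers).** *Consider either of the following settings.*

*(a) All classes share one known sparse gate, and (3) is not imposed.*

*(b) Gates are softmax, so class densities are proportional to $e^{z_\theta+\beta^\top\phi}$. All tastes are zero, and the gates range over a fixed nondegenerate segment in $\Theta$.*

*Let $\varepsilon\le c/H$. An estimator whose $W_1$ error is below $\varepsilon/2$ with probability above $3/4$, for every such $H$-class population, needs*

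$$N\ge c\Big(\frac{c}{H\varepsilon}\Big)^{4H-2}.$$

*In (b), the constants may depend on the segment.*

The populations in (b) satisfy (3), so the only change from Theorem 2 is the gate. At accuracy a small multiple of $1/H$, softmax gates need $e^{\Omega(H)}$ events and sparse gates need $\mathrm{poly}(H)$. The proofs are in Appendices B.5 and B.6.

**Summary.** Under the conditions of Theorem 3, and for fixed $H$ and $L$, the minimax rate over $\mathcal G(H,L)$ is $N^{-1/(2s+2k+3)}$ up to a logarithm.

## 6 EXAMPLES

**Ellipsoidal consideration sets.** Let $z_\theta(x)=\tau+\mu^\top x-x^\top Ax$, with $\theta=(A,\mu,\tau)$, $A\succ0$ and $\operatorname{tr}A=1$. Let $\Theta$ be a compact set of such parameters whose ellipsoids are nondegenerate and lie in the interior of $\Omega$. Then (A1) holds.

A polynomial that vanishes on $\mathcal E_\theta$ is divisible by $z_\theta$. Hence $\max_{\mathcal E_\theta}|\cdot|$ is a norm on quadratics with traceless quadratic part, and it depends continuously on $\theta$. Applying this to $z_{\theta'}-z_\theta$ gives (A2). If $\phi$ lists the monomials of degrees $1,\dots,D$, the same divisibility gives $k=\lfloor D/2\rfloor$.

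Suppose $\Theta$ contains a segment in the $\tau$ direction. Up to logarithms, the minimax rates for every fixed $H\ge7$ are as follows.

| Gate | Consideration sets (shares at least a small constant) | Population, $D=1$ | Population, $D=2$ |
|---|---|---|---|
| $\alpha=2$ | $N^{-1/3}$ | $N^{-1/5}$ | $N^{-1/7}$ |
| $\alpha=3/2$ | $N^{-1/5}$ | $N^{-1/7}$ | $N^{-1/9}$ |

With zero tastes, (3) is automatic. In fixed dimension and over such compact parameter sets, mixtures of Epanechnikov or biweight densities with unknown, unequal covariances are thus learnable in time $\mathrm{poly}(H,1/\varepsilon)$ without separation.

**Shared embeddings.** Suppose the score is affine in an embedding that the utility reuses. Then $z_\theta\in\operatorname{span}(1,\phi)$, so $k\ge1$. Under the conditions of Theorem 3, this reuse strictly worsens the minimax exponent compared with a design that has $k=0$.

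## 7 CONCLUSION

Limited attention leaves edges in aggregate data. When the edges are regular and tastes are linked to gates, they reveal the population at a cost polynomial in the number of classes. With enough classes and variable thresholds, the optimal exponent depends only on the sparsity parameter and the confounding order.

---

# Supplementary Materials

Appendix A specifies the estimator, Appendix B contains the proofs, and Appendix C lists the limitations.

## A Algorithm Details

### A.1 Edge Statistics

**Charts.** After permuting and reflecting the axes, write $x=(t,y)$ with $t\in\mathbb R$. A *chart* consists of a closed box $J\times Y\subset\operatorname{int}\Omega$ with $Y$ a cube, a cutoff $\chi\in C_c^\infty(\operatorname{int}J)$, and a compact set $\Theta'\subset\Theta$. For every $\theta\in\Theta'$ we require that:

- $\partial_tz_\theta>0$ on the box;
- for every $y\in Y$, the function $z_\theta(\cdot,y)$ has a zero $b_\theta(y)$ in the interior of $\{\chi=1\}$.

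By (A1), the implicit function theorem and compactness, there are finitely many charts and a $c_0>0$ such that each $\theta$ can be assigned a chart whose $\Theta'$ contains all points of $\Theta$ within $c_0$ of $\theta$. The function $b_\theta(y)$ is jointly analytic. For some $C_1\ge1$ and all $\theta,\theta'\in\Theta'$,

$$|b_\theta-b_{\theta'}|+|\nabla_y(b_\theta-b_{\theta'})|\le C_1|\theta-\theta'|,\qquad |z_{\theta'}(b_\theta(y),y)|\le C_1|b_\theta(y)-b_{\theta'}(y)|.\tag{4}$$

On the box, $f_{\theta,\beta}=(t-b_\theta(y))_+^s\,a_{\theta,\beta}(t,y)$, with $a_{\theta,\beta}$ positive and analytic. Define

$$A_j(y;\theta,\beta)=\frac{\Gamma(s+j+1)}{j!}\,\partial_t^ja_{\theta,\beta}(b_\theta(y),y).$$

These coefficients are bounded and Lipschitz in all arguments, and $A_0\ge c_1>0$.

**Patches.** The *$r$-patches* are the cells of a partition of $Y$ into congruent cubes with diameter in $[r/2,r]$. We write $A_j^Q(\theta,\beta)$ for the average of $A_j$ over a patch $Q$.

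**Windows.** Fix a scale $\rho$ and a smooth probability density $\omega$ supported in $[-1,1]$. Let $\mathcal C$ be a finite set of gates within $c_0$ of a representative $\theta_{\mathcal C}\in\mathcal C$, and use the chart of $\theta_{\mathcal C}$. For $w\ge\rho$, let $\psi_y$ be the convolution of $\rho^{-1}\omega(\cdot/\rho)$ with the indicator of

$$\Big\{t:\min_{\theta\in\mathcal C}|t-b_\theta(y)|\le w\Big\}.$$

Then $0\le\psi_y\le1$ and $|\psi_y^{(n)}|\le C_n\rho^{-n}$. The window equals one where the minimum is at most $w-\rho$, and zero where it is at least $w+\rho$.

The statistic $T_j(\mathcal C,w,Q)$ is the sample mean of

$$\xi(t,y)=|Q|^{-1}\mathbf 1_Q(y)\,\chi(t)\,\psi_y^{[s+1+j]}(t).$$

### A.2 Overall Algorithm

Take $C_2,\gamma,r_0$ from Lemma 2 below. Choose $c_2\le r_0$ with $C_2c_2^\gamma\le1/4$, and set

$$\kappa_1=c_2H^{-1/\gamma},\qquad \kappa_2=c_2H^{-2/\gamma},\qquad R_0=\frac{C_1(C_1+2)\rho}{\kappa_1},\qquad R_1=3R_0,$$

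$$w_l=C_1R_1+10\,l\rho\quad(1\le l\le2H+1),$$

$$R_2=\frac{2C_1(w_{2H+1}+3\rho)}{\kappa_2},\qquad r=\min\Big\{\kappa_2,\ \frac{\rho}{C_1(H+1)R_2}\Big\}.$$

Then $\kappa_1,\kappa_2,r\ge1/K$, all $R_i$ and $w_l$ are at most $K\rho$, and $R_2>2R_1$.

**Stage I** (inputs $\rho,\lambda$).

1. For each $\theta$ in a $\rho$-net of $\Theta$ of size at most $C\rho^{-d_\Theta}$, compute the median of $T_0(\{\theta\},(C_1+1)\rho,Q)$ over the $\kappa_1$-patches.
2. Accept $\theta$ if this median is at least $c_1\lambda/2$.
3. Return a maximal set $\widehat\Theta$ of accepted points with pairwise distances above $2R_0$.

**Stage II** (on fresh events).

4. Join points of $\widehat\Theta$ at distance at most $R_2$. The connected components are the *clusters*. Choose a representative $\theta_{\mathcal C}$ in each.
5. For each cluster $\mathcal C$, each $r$-patch $Q$ and each $j\le k$, let $\bar T_j(Q)$ be the median of $T_j(\mathcal C,w_l,Q)$ over $l$.
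6. Define the *residual* of $(m,\beta)$ as the least number that bounds $\max_{j\le k}|\bar T_j(Q)-mA_j^Q(\theta_{\mathcal C},\beta)|$ on at least $3/4$ of the patches. Let $(\hat m_{\mathcal C},\hat\beta_{\mathcal C})$ minimize it over a $\rho$-net of $[0,1]\times\mathbb B$ of size at most $C\rho^{-q-1}$.
7. Return $\widehat G\propto\sum_{\mathcal C}\hat m_{\mathcal C}\,\delta_{(\theta_{\mathcal C},\hat\beta_{\mathcal C})}$.

If $|\widehat\Theta|>H$, or if the last sum is zero, return an arbitrary population.

## B Proofs for Theoretical Results

The number $K=CH^C$ may increase from line to line. We always take $\rho\le1/K$ for a sufficiently large $K$.

### B.1 Preliminaries: Geometry of Edges

**Identity principle.** Let $u$ be analytic near $\Omega$. Suppose that in a chart, $\partial_t^iu(b_\theta(y),y)=0$ for all $y\in Y$ and $i<j$. Then all derivatives of $u$ of order below $j$ vanish on an open piece of the analytic manifold $\{z_\theta=0,\ \nabla z_\theta\ne0\}$. They therefore vanish on that piece's connected component, which contains $\mathcal E_\theta$ by (A1). Thus $u$ vanishes to order $j$ on $\mathcal E_\theta$. By compactness, $u/z_\theta^j$ is bounded on $\Omega\setminus\mathcal E_\theta$.

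**Finiteness of $k$.** Otherwise there are unit vectors $u_n\in\operatorname{span}(1,\phi)$ that vanish to order $n$ at points $x_n\in\Omega$. A subsequential limit is a nonzero analytic function whose derivatives all vanish at one point. This is impossible.

The next lemma is a standard sublevel estimate; see Carbery et al. (1999).

**Lemma 1.** *Let $\mathcal V$ be a family of smooth vector-valued functions on $Y$. Suppose every sequence in $\mathcal V$ has a subsequence that converges in $C^\infty(Y)$ to an analytic function that is not identically zero. Then there are $C,\gamma>0$ such that, for $V\in\mathcal V$ and $r\le\kappa$, at most a fraction $C\kappa^\gamma$ of the $r$-patches contain a point where $|V|\le\kappa$.*

*Proof.* The closure of $\mathcal V$ is compact and consists of nonzero analytic functions. Take $V_0$ in it and $y_0\in Y$. Some coordinate of $V_0$ has a nonzero derivative at $y_0$, of some order $n\ge0$ in some direction. This derivative stays at least $c$ in modulus for all $V$ near $V_0$, on the intersection of $Y$ with a ball around $y_0$.

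If $n=0$, the sublevel set $\{|V|\le u\}$ misses this region for $u<c$. If $n\ge1$, restrict to a line in the chosen direction. A subset of the line of measure $\ell>0$ contains $n+1$ points at mutual distances at least $\ell/(2n+2)$. Taking the $n$th divided difference at such points of the sublevel set gives $c\le Cu\ell^{-n}$.

Fubini's theorem and a finite cover now give $|\{|V|\le u\}|\le Cu^\gamma$ uniformly on $\mathcal V$. Gradients are uniformly bounded, so every patch in question lies in $\{|V|\le C\kappa\}$. ∎

We say that a patch $Q$ *$\kappa$-separates $\theta'$ from $\theta$* if

$$|z_{\theta'}(b_\theta(y),y)|\ge\kappa|\theta-\theta'|\quad\text{for all }y\in Q.$$

**Lemma 2.** *There are $C_2,\gamma>0$ and $r_0\in(0,1]$ such that the following hold in every chart, for $\theta\in\Theta'$ and $r\le r_0$.*

*(a) For $\theta'\in\Theta$ and $\kappa\ge r$, all but a fraction $C_2\kappa^\gamma$ of the $r$-patches $\kappa$-separate $\theta'$ from $\theta$.*

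*(b) For $m,m'\ge0$ and $\beta,\beta'\in\mathbb B$, at least $3/4$ of the $r$-patches satisfy*

$$|m-m'|+\max(m,m')\,|\beta-\beta'|\le C\max_{j\le k}\big|mA_j^Q(\theta,\beta)-m'A_j^Q(\theta,\beta')\big|.$$

*Proof.* (a) We may assume $\theta'\ne\theta$. Put $\zeta=(z_{\theta'}-z_\theta)/|\theta'-\theta|$ and $V(y)=\zeta(b_\theta(y),y)$. The functions $\zeta$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Omega$. By Montel's theorem, any sequence has a subsequence with $\theta_n\to\theta$ and $\zeta_n\to\zeta$, together with all derivatives.

By (A2), there are $x_n\in\mathcal E_{\theta_n}$ with $|\zeta_n(x_n)|\ge c_*$. A limit point lies in $\mathcal E_\theta$, and $\zeta$ is nonzero there. By the identity principle, the limiting $V$ is not identically zero. Lemma 1 applies.

(b) By symmetry and scaling, assume $m=1\ge m'$. Put

$$v=\beta'-\beta,\qquad \sigma=m'\,\frac{Z(\theta,\beta)}{Z(\theta,\beta')},\qquad \Delta=|1-\sigma|+|v|.$$

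The function $Z$ is Lipschitz and bounded below. Hence $0\le\sigma\le C$, and the left side of the claim is at most $C\Delta$. We may assume $\Delta>0$. Then

$$a_{\theta,\beta}-m'a_{\theta,\beta'}=\Delta\,a_{\theta,\beta}\,\zeta,\qquad \zeta=\frac{1-\sigma e^{v^\top\phi}}{\Delta}.$$

These functions $\zeta$ are again holomorphic and uniformly bounded near $\Omega$. Along a subsequence on which they and all parameters converge, there are three cases.

- If $\Delta\to0$, the limit of $\zeta$ is a nonzero element of $\operatorname{span}(1,\phi)$.
- If $\sigma\to0$, the limit is a nonzero constant.
- Otherwise, the limit is a nonzero multiple of $1-e^u$, where $u=\log\sigma+v^\top\phi$ is not identically zero.

In each case, the limit is a nonzero $u\in\operatorname{span}(1,\phi)$ times an analytic function with no zero on $\Omega$. Now consider

$$V=\Delta^{-1}\big(A_j(\cdot\,;\theta,\beta)-m'A_j(\cdot\,;\theta,\beta')\big)_{j\le k}.$$

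If its limit vanished identically, the derivatives $\partial_t^ju$ with $j\le k$ would vanish along the edge. The identity principle would make $u/z_\theta^{k+1}$ bounded, contrary to the definition of $k$.

Lemma 1 therefore gives a constant $\kappa_0$ such that $|V|>\kappa_0$ throughout at least $3/4$ of the patches, whenever $r\le\kappa_0$. On these patches the average of $V$ has norm at least $\kappa_0-Cr$. This is at least $\kappa_0/2$ if $r_0$ is small. ∎

### B.2 Preliminaries: Mean and Noise of the Statistics

Here $\operatorname{diam}\mathcal C\le K\rho$, $\rho\le w\le K\rho$, and $|Q|,\kappa\ge1/K$. Put $\nu=s+1+j$ and $n=\lfloor\nu\rfloor+1$, with $j\le k$. Call class $h$ *near* if $|\theta_h-\theta_{\mathcal C}|\le c_0$, and *far* otherwise. Write $\mathbb E_G$ for expectation under $p_G$.

**Lemma 3.** *Suppose $Q$ $\kappa$-separates every $\theta_h$ from $\theta_{\mathcal C}$. If $j\ge1$, suppose also that $\psi_y$ is constant near $b_{\theta_h}(y)$ for every near $h$ and every $y\in Q$. Then*

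$$\Big|\,\mathbb E_GT_j-\sum_{h\text{ near}}\frac{\pi_h}{|Q|}\int_QA_j(y;\theta_h,\beta_h)\,\psi_y(b_{\theta_h}(y))\,dy\,\Big|\le K\rho.$$

*Proof.* Fix $h$ and $y\in Q$, and let $F=\chi f_{\theta_h,\beta_h}(\cdot,y)$. By (2), it suffices to evaluate $\langle D^\nu F,\psi_y\rangle$ and then average over $h$ and $y$. The support of $\psi_y$ lies within $K\rho$ of $b_{\theta_{\mathcal C}}(y)$, and hence inside $J$.

*Near classes.* Put $b=b_{\theta_h}(y)$. Taylor expansion of $\chi a_{\theta_h,\beta_h}$ at $b$ gives

$$F(t)=\sum_{i<n}A_i\,I_{s+i+1}(t-b)+R(t).$$

The remainder vanishes for $t\le b$. On $J$ it satisfies $|R^{(l)}(t)|\le C|t-b|^{s+n-l}$ for $l\le n$, so it is $C^n$. Therefore

$$D^\nu F=\sum_{i\le j}A_i\,\delta_b^{(j-i)}+\sum_{j<i<n}A_i\,I_{i-j}(\cdot-b)+I_{n-\nu}*R^{(n)}.$$

The last two terms are bounded by $C$ on $J$, so they contribute at most $K\rho$. The first sum contributes exactly $A_j\psi_y(b)$, by the hypothesis on $\psi_y$.

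*Far classes.* Put $b=b_{\theta_{\mathcal C}}(y)$. Separation gives $|z_{\theta_h}(b,y)|\ge\kappa c_0$. Hence $|z_{\theta_h}(t,y)|\ge\kappa c_0/2$ for $|t-b|\le\ell:=c\kappa$.

Use a smooth cutoff to write $F=F_1+F_2$, where $F_1$ is supported in $|t-b|\le\ell$ and $F_2$ vanishes for $|t-b|\le\ell/2$. Then $|F_1^{(n)}|\le C\ell^{-n}$, so $|D^\nu F_1|\le C\ell^{-n}$ on $J$. For $|t-b|\le\ell/4$,

$$|D^\nu F_2(t)|\le C\int_{\ell/4}^\infty u^{-\nu-1}\,du.$$

This interval contains the support of $\psi_y$. Thus $|D^\nu F|\le K$ on that support, and the contribution is at most $K\rho$. ∎

For $j=0$, the proof uses only $\lfloor s\rfloor+2$ bounded derivatives of the utility. It therefore also holds in the setting of Theorem 1, with $A_0\ge c_1$ defined from $U_h$.

**Lemma 4.** *Suppose the event law is within total variation $\eta\le\rho$ of $p_G$. For $\Lambda\ge1$, with probability at least $1-2e^{-\Lambda}$,*

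$$|T_j-\mathbb E_GT_j|\le K\rho^{-\nu}\Big(\sqrt{\rho\Lambda/N}+\Lambda/N+\eta\Big).$$

*Proof.* Let $S$ be an interval of length $\ell=K\rho$ that contains the support of $\psi_y$. Since $0<n-\nu\le1$, formula (2) gives

$$|\psi_y^{[\nu]}|\le C\rho^{-n}\ell^{\,n-\nu}\le K\rho^{-\nu}.$$

Outside $S$, integration by parts gives $|\psi_y^{[\nu]}(t)|\le C\ell\operatorname{dist}(t,S)^{-\nu-1}$. Hence $\|\xi\|_\infty\le K\rho^{-\nu}$ and $\|\xi\|_1\le K\rho^{1-\nu}$.

Because $p_G\le C$, the second moment of $\xi$ under the event law is at most

$$C\|\xi\|_\infty\|\xi\|_1+\eta\|\xi\|_\infty^2\le K\rho^{1-2\nu}.$$

Its mean differs from $\mathbb E_G\xi$ by at most $2\eta\|\xi\|_\infty$. Bernstein's inequality completes the proof. ∎

### B.3 Proof of Theorem 1 (Consideration Sets)

We prove a version that also allows misspecification.

**Proposition 5.** *There is $K_1=CH^C$ with the following property. Suppose $\lambda\le1$ and*

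$$\rho\le\frac\lambda{K_1},\qquad \eta\le\frac{\lambda\rho^{s+1}}{K_1},\qquad N\ge K_1\lambda^{-2}\rho^{-(2s+1)}\log\frac2{\rho\delta}.$$

*Then with probability at least $1-\delta$, we have $|\widehat\Theta|\le H$, each point of $\widehat\Theta$ is within $R_0$ of some $\theta_h$, and each $\theta_h$ with $\pi_h\ge\lambda$ is within $R_1$ of $\widehat\Theta$.*

*Proof.* Stage I computes at most $K\rho^{-d_\Theta}$ statistics. Take $K_1$ large. By Lemma 4 and a union bound, with probability at least $1-\delta$ they are all within $c_1\lambda/8$ of their means under $p_G$. The error in Lemma 3 is also at most $c_1\lambda/8$.

Fix a candidate $\theta$. By Lemma 2(a), at least $3/4$ of the patches $\kappa_1$-separate every $\theta_h$ from $\theta$. On each of these patches, $T_0$ is within $c_1\lambda/4$ of the sum in Lemma 3. All terms of that sum are nonnegative.

Suppose $|\theta-\theta_h|\le\rho$ for some class with $\pi_h\ge\lambda$. By (4), $\psi_y(b_{\theta_h}(y))=1$. The sum is at least $c_1\lambda$, so $\theta$ is accepted.

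Suppose instead that $|\theta-\theta_h|>R_0$ for every $h$. For near classes, separation and (4) give

$$|b_\theta(y)-b_{\theta_h}(y)|\ge\kappa_1R_0/C_1=(C_1+2)\rho.$$

The sum is zero, so $\theta$ is rejected.

Thus every accepted point is within $R_0$ of a true gate. Points of $\widehat\Theta$ are more than $2R_0$ apart, so there are at most $H$ of them. By maximality, every gate with share at least $\lambda$ is within $\rho+2R_0\le R_1$ of $\widehat\Theta$. ∎

For Theorem 1, take $\eta=0$ and $\rho=\varepsilon/K$, with $K\ge K_1$ large enough that $R_1\le\varepsilon$. ∎

### B.4 Proof of Theorem 2 (Population Recovery)

Set $\rho=\varepsilon/(K_2L)$ and $\lambda=K_1\rho$, where $K_2=CH^C$ is chosen at the end. Use half of the events in each stage.

**Step 1: Controlling the noise.** For a large enough $K$ in the theorem, we have $\eta\le\rho^{s+k+2}$, and Proposition 5 applies with failure probability $\delta/2$. Condition on a first half for which its conclusion holds.

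Stage II then computes at most $K$ statistics, so a union bound needs only $\Lambda=\log(K/\delta)$. The sample size assumption gives $\Lambda/N\le\rho^{2s+2k+3}$. Since $\nu\le s+k+1$, Lemma 4 shows that with probability at least $1-\delta/2$, all these statistics are within $K\rho$ of their means under $p_G$. We assume this from now on.

**Step 2: Attaching classes to clusters.** Say that $h$ is *attached* to $\mathcal C$ if $\operatorname{dist}(\theta_h,\mathcal C)\le R_1$. Distinct clusters are more than $R_2>2R_1$ apart, so a class is attached to at most one. Every unattached class has share below $\lambda$. Their total share is therefore at most $H\lambda\le K\rho$.

Fix a cluster $\mathcal C$. Its diameter is at most $HR_2\le K\rho$. Call an $r$-patch *good* if it $\kappa_2$-separates every $\theta_h$ from every $\theta\in\mathcal C$. There are at most $H^2$ such pairs, so by Lemma 2(a) at least $3/4$ of the patches are good.

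**Step 3: Most windows are flat at every edge.** Fix a good patch $Q$. For each near class put

$$d_h(y)=\min_{\theta\in\mathcal C}|b_{\theta_h}(y)-b_\theta(y)|,\qquad y\in Q.$$

There are three cases.

- *Class $h$ is attached to $\mathcal C$.* By (4), $d_h\le C_1R_1\le w_l-10\rho$ for all $l$. Every window equals one near $b_{\theta_h}(y)$.

- *We have $\operatorname{dist}(\theta_h,\mathcal C)\ge R_2/2$.* Separation and (4) give $d_h\ge\kappa_2R_2/(2C_1)=w_{2H+1}+3\rho$. Every window vanishes near $b_{\theta_h}(y)$. This case includes all near classes attached to other clusters.

- *Neither holds.* Then $h$ is unattached, and $\theta_h$ is within $(H+1)R_2$ of every point of $\mathcal C$. By the gradient bound in (4), $d_h$ varies on $Q$ by at most $C_1(H+1)R_2r\le\rho$. The widths are $10\rho$ apart, so at most one $l$ has $|d_h(y)-w_l|\le2\rho$ for some $y\in Q$. For every other $l$, the window is constant near $b_{\theta_h}(y)$ for all $y\in Q$.

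Hence at least $H+1$ of the $2H+1$ widths satisfy the hypotheses of Lemma 3. For these widths, classes in the third case contribute at most $CH\lambda$. The median therefore satisfies

$$\Big|\bar T_j(Q)-\sum_{h\text{ attached to }\mathcal C}\pi_hA_j^Q(\theta_h,\beta_h)\Big|\le K\rho,\qquad j\le k.\tag{5}$$

**Step 4: Fitting one type per cluster.** Let $m_{\mathcal C}$ be the total share attached to $\mathcal C$. Let $\beta_{\mathcal C}$ be the taste of any attached class, or zero if there is none. By the diameter bound and (3), every attached class has

$$|\theta_h-\theta_{\mathcal C}|+|\beta_h-\beta_{\mathcal C}|\le KL\rho.\tag{6}$$

By (5) and the Lipschitz property of $A_j$, the pair $(m_{\mathcal C},\beta_{\mathcal C})$ has residual at most $KL\rho$. The same holds for its nearest net point, and hence for the minimizer $(\hat m_{\mathcal C},\hat\beta_{\mathcal C})$.

These two residual bounds each hold on at least $3/4$ of the patches. So does the inequality of Lemma 2(b) for these two pairs. Some patch satisfies all three, and on it the triangle inequality gives

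$$|\hat m_{\mathcal C}-m_{\mathcal C}|+m_{\mathcal C}\,|\hat\beta_{\mathcal C}-\beta_{\mathcal C}|\le KL\rho.\tag{7}$$

**Step 5: From clusters to the population.** Let $g$ be 1-Lipschitz on $\Theta\times\mathbb B$. After subtracting a constant, $|g|\le C$. Sum (6) and (7) over the at most $H$ clusters, and add the unattached share. This gives

$$\Big|\int g\,dG-\sum_{\mathcal C}\hat m_{\mathcal C}\,g(\theta_{\mathcal C},\hat\beta_{\mathcal C})\Big|+\Big|1-\sum_{\mathcal C}\hat m_{\mathcal C}\Big|\le KL\rho.$$

Normalization and Kantorovich duality yield $W_1(\widehat G,G)\le KL\rho$. This last $K$ does not depend on $K_2$, so a large enough $K_2$ makes the error at most $\varepsilon$.

Both nets and all patch collections have size $\mathrm{poly}(H,1/\rho)$. Each statistic is one sample mean. This proves the bound on the number of operations. ∎

### B.5 Proof of Theorem 3 (Optimal Exponents)

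We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two densities have squared Hellinger distance at most $c/N$, for a small absolute $c$, then under one of them any estimator errs by at least half the distance between their parameters with probability at least $1/4$.

**Setup.** Put $z=z_{\theta_0}$ and $n=\lfloor s\rfloor+k+2$. Take $\rho$ small, with $n\rho\le\tau_*/2$. Define

$$S(a)=\sum_{i=0}^n(-1)^i\binom ni(a+i\rho)_+^s.$$

Then $S(a)=0$ for $a\le-n\rho$, and

$$|S(a)|\le C\rho^n(|a|+\rho)^{s-n}.$$

For $a\le\rho$ this bound is immediate. For $a>\rho$ it follows by bounding an $n$th difference by an $n$th derivative.

By (A1), the set $\{|z|\le a\}$ has volume at most $Ca$. Sum over dyadic shells in $|z|+\rho$, and use $n-s-k>1$. We obtain

$$\int_\Omega S(z)^2|z|^{2j}\,dx\le C\rho^{2s+2j+1},\qquad0\le j\le k.\tag{8}$$

**Part (a).** Choose $u=u_0+v^\top\phi$ with $|v|=1/2$ and $|u|\le C|z|^k$. For $k=0$, any such $v$ works. For $k\ge1$, the function that attains $k$ vanishes on the edge, so it is nonconstant and can be rescaled. Define

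$$F_\pm=(z+\tau_*)_+^s+\sum_{i=0}^n\binom ni(z+i\rho)_+^s\exp\big(\pm(-1)^i\rho u\big).$$

After normalization, $F_\pm$ is the event density of a population $G_\pm$ with $n+2\le H$ classes. Their types are

$$(\theta_0+\tau_*e,\ 0)\qquad\text{and}\qquad(\theta_0+i\rho e,\ \pm(-1)^i\rho v),\quad0\le i\le n.$$

All shares are at least $c$. Within each population, tastes differ by at most $\rho$ and gates by at least $\rho$, so (3) holds with $L=1$. The atom of $G_+$ with $i=0$ is at distance at least $\rho$ from every atom of $G_-$. Hence $W_1(G_+,G_-)\ge c\rho$.

On the other hand,

$$F_+-F_-=2\sinh(\rho u)\,S(z).$$

Wherever this is nonzero, $z>-\tau_*/2$, and so $F_\pm\ge(\tau_*/2)^s$. By (8),

$$\int\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le C\rho^2\int S(z)^2|z|^{2k}\le C\rho^{2s+2k+3}.$$

The integrals of $F_\pm$ are bounded below, so normalization changes this bound by at most a constant factor. Take $\rho=cN^{-1/(2s+2k+3)}$ and apply Le Cam's bound.

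**Part (b).** Use zero utilities and

$$F_\pm=(z+\tau_*)_+^s+\sum_{i:\,(-1)^i=\pm1}\binom ni(z+i\rho)_+^s.$$

The two sets of gates are at Hausdorff distance at least $\rho$, and all shares are at least $c$. Now $F_+-F_-=S(z)$. By (8) with $j=0$, the squared Hellinger distance is at most $C\rho^{2s+1}$. Take $\rho=cN^{-1/(2s+1)}$. ∎

### B.6 Proof of Theorem 4 (Exponential Barriers)

Let $f_\tau$, for $0\le\tau\le c$, be the class density along a unit-speed segment. The segment consists of tastes in setting (a) and of gates in setting (b).

In both settings, on $\{f_0>0\}$, the ratio $f_\tau/f_0$ extends holomorphically in $\tau$ to the disc $|\tau|\le2c$, provided $c$ is small. It is bounded there uniformly in $x$, and bounded below for real $\tau$. Cauchy's estimate gives $|\partial_\tau^nf_\tau|\le C^{n+1}n!\,f_0$ on $[0,c]$.

Let $n=2H-1$, and suppose $n\varepsilon\le c$. Let $G_+$ put mass $2^{1-n}\binom ni$ at $\tau=i\varepsilon$ for each even $i\le n$. Let $G_-$ do the same for odd $i$. Each population has $H$ classes, and $W_1(G_+,G_-)\ge\varepsilon$.

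The difference of their densities is $2^{1-n}$ times an $n$th finite difference. Therefore

$$|p_{G_+}-p_{G_-}|\le C(CH\varepsilon)^nf_0,\qquad p_{G_\pm}\ge cf_0.$$

The squared Hellinger distance is at most $C(CH\varepsilon)^{4H-2}$. Le Cam's bound completes the proof. ∎

## C Limitations

The results assume a known common $\alpha$ and known analytic features. They do not cover learned embeddings, class-specific values of $\alpha$, or ReLU scores. For analytic neural scores, such as those built from tanh, (A1) and (A2) must be checked on the chosen parameter set.

The degree of the polynomial in $H$ depends on the model, including its dimension, and has not been optimized. The lower bounds concern the continuous model. They are worst-case statements and do not exclude faster rates for separated populations. The upper bounds concern the estimator of Appendix A, and we make no claim about gradient-based likelihood training.
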